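# Perpetual Reversal of Group Representation under Statistical Parity: the Limits of Monotone User Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that is retrained on its own users also selects those users, because the misclassified tend to leave. Zhang, Khalili, Tekin and Liu [1] proved that with two groups this feedback moves representation in one direction only. Under additional conditions, they extended this conclusion to label proportions that drift over time. We show that for statistical parity there is no unconditional extension, and that the failure is as large as possible. In their one-dimensional model with retention by label, we construct instances in which each group's share passes between almost 0 and almost 1 forever, at bounded intervals. On the same instances, each of their other three criteria keeps representation exactly constant, as does imposing no criterion. The construction covers every non-vacuous additive or multiplicative tolerance, including the four-fifths rule. It also covers users who react arbitrarily weakly to errors.

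## 1 Introduction

A deployed model shapes the data on which its successor is trained. Users who are served badly leave, the next model gives their group less weight, and that group is served worse still [2]. A common safeguard is to impose a fairness criterion at each retraining. For example, a lender may require that the approval rate of each group among its current customers be at least four fifths of the rate of the other.

Zhang et al. [1] analyzed the long-run effect of such criteria on two groups. With fixed feature distributions, representation changes monotonically and converges (their Theorems 1 and 4). They also considered users who react to the error rate of their own label, so that the label proportions within each group drift. Their Theorem 5 gives monotonicity here too. It assumes a sign rule for the drift and two inequalities along the trajectory, which are motivated by slow distribution change. These results treat statistical parity, equal opportunity and a shared threshold alike.

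We ask how much of this picture survives without those conditions, using the explicit label-level dynamics that [1] studies by simulation. For statistical parity, monotonicity fails, convergence fails, and the representation need not even stay in a proper subinterval of $(0,1)$. Starting from an empty system, the two groups take turns being almost the entire population. After an initial period, both groups have arbitrarily small loss and the distributions change arbitrarily little per round. This does not contradict Theorem 5 of [1], but it shows that slowness cannot replace its hypotheses.

The cause is that the cheapest way to meet a parity constraint is to move the threshold of the smaller group. This drives out one label of that group but spares the other label all errors. The spared users accumulate until their group is the larger one. The burden then passes to the other group, which collapses.

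Oscillation under retraining has been observed or constructed in other models [3, 4, 5, 6]. To our knowledge, this is the first proof that a standard parity constraint alone can turn a stationary representation into an oscillation of full amplitude. Appendix B gives a detailed comparison.

Section 2 sets up the model. Section 3 presents the construction and identifies criteria under which such a cycle is impossible. Section 4 concludes. Proofs and a notation table are in the appendices.

## 2 Problem Formulation

There are two groups $G_a,G_b$. The subgroup $G_k^j$ with label $j\in\{0,1\}$ has a fixed feature density $f_k^j$ on $\mathbb R$ and has $N_k^j(t)$ users at time $t$. Write

$$N_k=N_k^0+N_k^1,\qquad \overline\alpha_k=\frac{N_k}{N_a+N_b},\qquad g_{k,t}^j=\frac{N_k^j(t)}{N_k(t)},\qquad f_{k,t}=\sum_j g_{k,t}^jf_k^j .$$

A threshold $\theta_k$ has error rates $L_k^0=\int_{\theta_k}^\infty f_k^0$ and $L_k^1=\int_{-\infty}^{\theta_k}f_k^1$. Its loss is $L_{k,t}=\sum_j g_{k,t}^jL_k^j$ and its acceptance rate is $r_k=\int_{\theta_k}^\infty f_{k,t}$. At each time the decision maker solves the one-shot problem

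$$\min_{\theta_a,\theta_b}\ \overline\alpha_a(t)L_{a,t}(\theta_a)+\overline\alpha_b(t)L_{b,t}(\theta_b)\quad\text{subject to a fairness criterion.}\tag{1}$$

Each subgroup then responds to its own error rate, as in the supplementary experiments of [1]:

$$N_k^j(t+1)=N_k^j(t)\,\nu\big(L_k^j(\theta_k(t))\big)+\beta_k^j,\qquad N_k^j(1)=\beta_k^j>0.\tag{2}$$

The total arrival rate of $G_k$ is $\beta_k=\beta_k^0+\beta_k^1$.

The criteria of [1] are `Simple` ($\theta_a=\theta_b$), `EqOpt` ($L_a^0=L_b^0$), `EqLos` ($L_{a,t}=L_{b,t}$) and `StatPar` ($r_a=r_b$). We allow a tolerance in the last one. For $0<\kappa\le1$ and $\tau\ge0$, the criterion `StatPar`$(\kappa,\tau)$ requires

$$r_b\ge\kappa r_a-\tau\quad\text{and}\quad r_a\ge\kappa r_b-\tau.\tag{3}$$

Exact parity is $(\kappa,\tau)=(1,0)$, and the four-fifths rule is $(4/5,0)$. The constraint is vacuous exactly when $\tau\ge\kappa$.

**Assumption 1** (as in [1]). Each $f_k^j$ has bounded support $[\underline k^j,\overline k^j]$, with $\underline k^0<\underline k^1<\overline k^0<\overline k^1$. On the overlap, $f_k^1$ is strictly increasing and $f_k^0$ is strictly decreasing.

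**Assumption 2.** The retention function $\nu:[0,1]\to[0,1]$ is continuously differentiable, with $\nu(0)=1$ and $-1\le\nu'<0$.

Examples are $1-x$ (the choice in [1]), $e^{-x}$, and $1-cx$ for arbitrarily small $c>0$. We put $\mu=1-\nu$ and $\lambda_0=\min|\nu'|$, so that $\lambda_0x\le\mu(x)\le x$.

## 3 Analysis of Representation Reversal in the Sequential Setting

The main result needs one condition on the arrival totals.

**Arrival Condition.** $\tau\beta_b<\beta_a$, $\ (1-\kappa+\tau)\beta_a<\kappa\beta_b$, and $\beta_a\ne\kappa\beta_b$.

For exact parity this says only that $\beta_a\neq\beta_b$. For the four-fifths rule it allows $\beta_a=\beta_b$. Whenever $\tau<\kappa$, it holds for all ratios $\beta_a/\beta_b$ in a punctured neighborhood of $\kappa$.

**Theorem 1.** [Perpetual reversal of representation] *Let $\nu$ satisfy Assumption 2, let $0\le\tau<\kappa\le1$, and let $\beta_a,\beta_b$ satisfy the arrival condition. For every $\epsilon>0$ there are densities satisfying Assumption 1, positive rates $\beta_k^j$ with totals $\beta_k$, and numbers $T,\xi>0$ such that the following hold.*

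1. *With no constraint, or under* `Simple`, `EqOpt` *or* `EqLos`*, the four error rates are equal and $\overline\alpha_a(t)/\overline\alpha_b(t)=\beta_a/\beta_b$ for all $t$.*
2. *Under* `StatPar`$(\kappa,\tau)$*, however ties in (1) are broken, the population stays bounded. Every $T$ consecutive rounds contain one with $\overline\alpha_a<\epsilon$ and one with $\overline\alpha_a>1-\epsilon$.*
3. *On the trajectories in part 2, for all $t\ge T$ and both $k$, the quantities $L_{k,t}(\theta_k(t))$, $\|f_{k,t+1}-f_{k,t}\|_1$ and $|\overline\alpha_k(t+1)-\overline\alpha_k(t)|$ are less than $\epsilon$.*
4. *Parts 2 and 3 remain true if every arrival in every round, including the first, is multiplied by an arbitrary factor in $[1-\xi,1+\xi]$.*

For example, under exact parity a group that supplies 1% of the arrivals can hold over 99% of the population again and again, and fall below 0.01% in between.

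### 3.1 The instance and its one-shot problem

Put

$$\omega_a=\frac{\kappa-\tau}{\kappa},\qquad \omega_b=\kappa-\tau,\qquad m_k=\omega_k\beta_k .$$

Then $0<\omega_b\le\omega_a\le1$. Scaling all arrivals changes neither decisions nor shares, so we assume $\max_km_k=1$. Throughout, $\ell$ denotes the group other than $k$. The arrival condition says that $m_a\ne m_b$ and

$$\Delta:=\min_k\{m_k-(1-\omega_k)m_\ell\}>0 .$$

Note that $\Delta\le\min_km_k\le1$.

Fix a sufficiently small $\eta>0$ and set

$$\xi=\eta^3,\qquad\delta=\eta^5,\qquad w=\eta^6,\qquad s=\eta^{10},\qquad h=\mu(w)=\Theta(w),\qquad H=\lceil1/h\rceil .$$

Constants in $O$, $\Omega$ and $\Theta$ depend only on $\nu,\kappa,\tau$ and $\beta_a/\beta_b$. They never depend on $\eta$, time, tie-breaking or the perturbations.

**Feature distributions.** Let $\Lambda$ be the strictly decreasing piecewise linear function on $[0,1]$ through the points

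$$(0,2/\eta),\quad(s,1/\eta),\quad(2s,2\delta),\quad(w,\delta),\quad(5w/4,\delta/2),\quad(1,\delta/4).$$

Define $R(u)=w-\int_w^u\Lambda$ and $S=R(0)$. Then

$$w<S\le w+3s/\eta+2\delta w\le(1+4\xi)w .$$

Since $R(1)\le w-(1-w)\delta/4<0$, the function $R$ has a unique zero $u_*\in(5w/4,1)$.

The map $u\mapsto x=R(u)-u$ is a decreasing bijection from $[0,u_*]$ to $[-u_*,S]$. On this interval set

$$f_a^0(x)=\frac1{1+\Lambda(u)},\qquad f_a^1(x)=\frac{\Lambda(u)}{1+\Lambda(u)} .$$

Also set $f_a^0=1$ on $[-1,-u_*)$ and $f_a^1=1$ on $(S,1]$. Each density is zero elsewhere. Because $dx=-(1+\Lambda)\,du$, both integrate to one, and the threshold $R(u)-u$ has error rates $L_a^0=u$ and $L_a^1=R(u)$.

Group $b$ is the mirror image: $f_b^j(x)=f_a^{1-j}(-x)$. Assumption 1 holds for both groups.

**Arrivals.** Call label 1 *common* in $G_a$ and label 0 common in $G_b$. The other label is *rare*. Common users arrive at rate $\beta_k/(1+\delta)$ and rare users at rate $\delta\beta_k/(1+\delta)$.

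**Coordinates.** Let $p_k$ and $q_k$ be the numbers of common and rare users of $G_k$, multiplied by $h\omega_k$. Put

$$n_k=p_k+q_k,\qquad z_k=q_k/n_k,\qquad d_k=m_k-p_k .$$

"Larger" and "smaller" always refer to $n_k$. Let $v_k$ and $u_k$ be the error rates on common and rare users. We drop the index in statements that hold for both groups, and a prime denotes the next round. With the perturbations of part 4, the dynamics (2) become

$$p'=(1-\mu(v))p+hA,\qquad q'=(1-\mu(u))q+h\delta B,\qquad A,B\in[(1-2\xi)m,(1+\xi)m].\tag{4}$$

The fraction of a group that is assigned its rare label is

$$c=\frac{vp+(1-u)q}{n}.$$

Thus $c_a=1-r_a$ and $c_b=r_b$, and the first inequality of (3) reads

$$c_a/\omega_a+c_b/\omega_b\ge1.\tag{5}$$

At the end of the overlap, where $(u,v)=(0,S)$, the value of $c$ is $\bar c=(q+Sp)/n$. Call a state **regular** if

$$p_k\le(1+2\xi)m_k\ \text{ and }\ q_k\ge\delta p_k/2\ \text{ for both }k,\qquad \bar c_a/\omega_a+\bar c_b/\omega_b<1 .$$

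**Lemma 1.** *In a regular state, every one-shot decision under* `StatPar`$(\kappa,\tau)$ *has the following properties.*

- *(a) Equality holds in (5). In particular $c_a+c_b\le1$.*
- *(b) If $n_\ell\le n_k$ then $u_\ell=0$. If $n_\ell<n_k$ then also $v_k\le S$.*
- *(c) Both groups have $u\le5w/4$, $v\ge(1-\delta)w$ and $uq=O(h\xi)$.*
- *(d) If $n_\ell<(1-2\eta q_k/p_k)\,n_k$ then $u_k\ge s$.*

So the rare users of the smaller group never leave, while those of a clearly larger group leave at rate at least $\mu(s)$.

### 3.2 Participation dynamics

The next lemma converts these decisions into population changes.

**Lemma 2.** *In a regular state the following hold.*

*(a) For both groups, $(1-c)n\le n'\le n+2h$, and*

$$p'\le(1-h)p+hm+O(h\xi),\qquad q'=q+O(h\xi),\qquad q'\le(1-\mu(u))q+2h\delta .$$

*(b) If $n_\ell<n_k$, then $p_k'=(1-h)p_k+hm_k+O(h\xi)$ and $c_k\le z_k+S$.*

*(c) If $n_\ell\le n_k$, then $q_\ell\le c_\ell n_\ell$ and $q_\ell'\ge q_\ell+h\delta m_\ell/2$. Moreover, for some $\lambda\in[\lambda_0,1]$,*

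$$n_\ell'=(1-\lambda c_\ell)n_\ell+\lambda q_\ell+hm_\ell+O(h\xi),\qquad p_\ell'=(1-\lambda)p_\ell+\lambda(1-c_\ell)n_\ell+O(h).$$

We will often iterate part (c). Suppose that in $i$ consecutive regular rounds from time $t$ we have $n_\ell\le n_k$, $c_\ell=\Omega(1)$ and $q_\ell\le Q$. Then

$$n_\ell(t+i)\le(1-\Omega(1))^i\,n_\ell(t)+O(Q+h).\tag{6}$$

To use these estimates repeatedly, regularity must persist.

**Lemma 3.** *Suppose the state is regular and $n_\ell\le n_k$. The next state is regular in either of the following cases:*

- *(I) $c_\ell d_\ell=\Omega(1)$;*
- *(II) $c_kd_k=\Omega(1)$, $n_k=O(1)$ and $q_\ell=\Omega(\delta)$.*

### 3.3 Impact of reshaped label proportions

Let $\gamma=\omega_b\Delta/4$. We say that $G_k$ **dominates** if the state is regular and

$$p_k\ge\gamma,\qquad z_k\le\omega_k-\gamma,\qquad n_\ell\le\sqrt\eta .$$

In that case $\overline\alpha_\ell=O(\sqrt\eta)$.

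**Lemma 4.** *If $m_k=1$ and $n_k(1)>n_\ell(1)$, then $G_k$ dominates at time $H$. At that time $q_a,q_b=\Omega(\delta)$.*

**Lemma 5.** *If $G_k$ dominates at some time, then $G_\ell$ dominates $O(1/(h\delta))$ rounds later. In between, every state is regular and $\max(n_a,n_b)=\Theta(1)$.*

Lemma 5 is the core of the construction. The reversal has four stages.

1. **Consolidation.** $G_k$ keeps its common users and loses nearly all its rare ones.
2. **Recovery.** The rare users of $G_\ell$ suffer no errors and accumulate.
3. **Overtaking.** The sizes cross, and the cost of parity moves to $G_k$.
4. **Collapse.** The common users of $G_\ell$ now build up. Parity forces $G_k$ to assign its rare label to a constant fraction of its users, few of whom have that label, so $G_k$ empties.

The first two stages take on the order of $1/(h\delta)$ rounds together, and the last takes only $2H$. Even the last stage is gradual from one round to the next.

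**Lemma 6.** *For $t\ge2H$, both groups have loss $O(\eta)$, and they satisfy $n'=(1+O(\eta))n$ and $z'=z+O(\eta)$.*

### 3.4 Criteria that exclude the cycle & potential mitigation

The feasible set of `StatPar` moves with the label proportions. This movement is necessary for the behavior in Theorem 1.

**Theorem 2.** [Fixed feasible sets] *Let $\nu$ satisfy Assumption 2, and let the densities and arrivals be arbitrary. If (1) is solved over the same set of decisions in every round, then for every horizon $M$,*

$$\sum_{t=1}^M|\overline\alpha_a(t+1)-\overline\alpha_a(t)|\le2\sqrt{M\big(1+\lambda_0^{-1}\log(M+1)\big)} .$$

In Theorem 1 this sum grows linearly in $M$ when $\epsilon<1/2$. Three conclusions follow.

- **The range of tolerances is exact.** If $\tau\ge\kappa$, the constraint is vacuous and Theorem 2 applies. Hence `StatPar`$(\kappa,\tau)$ admits reversals at bounded intervals if and only if it is non-vacuous.
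- **The other criteria of [1] behave differently.** Theorem 2 covers `Simple` and `EqOpt`. For affine $\nu$, summing (2) over labels gives $N_k(t+1)=N_k(t)\nu(L_{k,t})+\beta_k$, so `EqLos` on current users keeps the shares constant. For $\nu(x)=1-x$, `StatPar` is therefore the only one of the four that admits such reversals.
- **A simple change removes the cycle.** One can measure acceptance rates on the distribution of arrivals, or on any frozen reference population, instead of on current users. The feasible set is then fixed and Theorem 2 applies. This requires no knowledge of $\nu$, although it does not guarantee proportional representation.

## 4 Conclusion

When users respond to the error rate of their own label, statistical parity can make representation swing over the whole unit interval forever. Loosening the constraint does not exclude this. Neither do weak user reactions, small group losses or slow distribution change.

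The result is a worst-case construction. The arrival base rates approach 0 and 1 as $\epsilon\to0$, and the time between reversals is a high-degree polynomial in $1/\epsilon$. We prove recurrent reversal, not convergence to an exactly periodic orbit. The largest amplitude attainable with prescribed base rates remains open.

# Appendix

## A Notation table

| Notation | Description |
|---|---|
| $k,\ell$ | one group and the other |
| $\omega_k,\ m_k$ | weight of $G_k$ in (5), and its weighted arrival rate |
| $p_k,\ q_k,\ n_k$ | scaled numbers of common, rare and all users |
| $z_k,\ d_k$ | $q_k/n_k$ and $m_k-p_k$ |
| $v_k,\ u_k$ | error rates on common and rare users |
| $c_k,\ \bar c_k$ | fraction assigned the rare label, and its value at $(u,v)=(0,S)$ |
| $\Lambda,\ R$ | likelihood ratio and error trade-off $v=R(u)$ on the overlap |
| $\xi,\delta,w,s$ | $\eta^3,\eta^5,\eta^6,\eta^{10}$ |
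| $h,\ H$ | $\mu(w)$ and $\lceil1/h\rceil$ |

## B Related Work

The model comes from [1], which builds on the retention dynamics of [2]. The latter shows that a balanced fixed point can be unstable under loss minimization. In [3], group sizes are fixed and qualification rates evolve. That paper proves that equilibria exist, shows that fairness constraints can disturb an equal equilibrium, and reports oscillations in experiments.

Several proofs of non-convergence are known in performative prediction. Two-cycles of repeated risk minimization appear in [4], and [6] obtains chaos when learning agents have sufficient influence on the data. The closest example concerning fairness is in [5]. There, distributionally robust retraining alternates a group's share between $0.4$ and $0.6$ in successive rounds, with the share set directly by the last model. For constraints that depend on the induced distribution, [7] gives a contraction condition and a scalar example that diverges when it fails. Theorem 1 differs from these in combining a standard parity constraint, the retention model (2), full amplitude and arbitrarily small changes per round.

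Some ingredients have precedents. The tendency of parity-constrained classifiers to follow the majority, which underlies Lemma 1(b), is studied in [10]. That error-rate criteria are invariant under changes of label proportions, while parity is not, is treated in [9]. The proof of Theorem 2 adapts the use of total risk as a potential in [8], with an added term for arrivals. Alternating slow accumulation with fast switching is the classical pattern of a relaxation oscillator [11].

## C Proof of Lemma 1

Put $x_a=\theta_a$ and $x_b=-\theta_b$, clipped to $[-1,1]$. In both groups, $(u,v)$ is the same function of $x$, and $c$ increases continuously and strictly from 0 to 1. The loss $L=(vp+uq)/n$ has slope

$$\sigma=\frac{dL}{dc}=\begin{cases}-1,&x<-u_*,\\[2pt]\dfrac{p\Lambda(u)-q}{p\Lambda(u)+q},&-u_*<x<S,\\[8pt]1,&x>S.\end{cases}\tag{7}$$

Write $\sigma^+$ and $\sigma^-$ for the right and left slopes. The objective is proportional to $\sum_kn_kL_k/\omega_k$. Its slope in $y_k=c_k/\omega_k$ is $n_k\sigma_k$.

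**(a)** First minimize subject to (5) alone. By regularity, some group $i$ has $x_i>S$. Lowering $x_i$ reduces the loss, so (5) is tight at every minimizer. Then $c_a+c_b\le1$, which means $r_b\le r_a$, and the second inequality of (3) holds too. The two problems therefore have the same minimizers.

**(b)** Let $i$ be any group with $x_i>S$, and let $j$ be the other. Since $c_j<1$, we can move a small amount of $y$ from $i$ to $j$. Optimality gives

$$n_j\sigma_j^+\ge n_i.\tag{8}$$

Hence $n_i\le n_j$. So if $n_\ell<n_k$, then $x_k\le S<x_\ell$. If the sizes are equal, (8) forces $\sigma_j^+=1$, and both groups have $x\ge S$.

**(c)** The claim is immediate if $x\ge S$. Otherwise (8) gives $\sigma^+>0$, so $\Lambda(u)>q/p\ge\delta/2$. Thus $u<5w/4$ and $v=R(u)\ge w-\delta w/4$. Since $\Lambda$ decreases,

$$uq\le u\Lambda(u)p\le(S-v)p=O(h\xi).$$

**(d)** Suppose $u_k<s$. By (b), $x_k\le S$, and $\Lambda(u_k)\ge1/\eta$ gives $\sigma_k^-\ge1-2\eta q_k/p_k$. Since $c_k>0$ and hence $c_\ell<1$, we can move a small amount of $y$ from $k$ to $\ell$. Optimality gives $n_\ell\ge n_k\sigma_k^-$, contrary to the hypothesis. ∎

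## D Proofs of Lemmas 2 and 3

### D.1 Proof of Lemma 2

The function $\mu$ is increasing and 1-Lipschitz. By Lemma 1(c), $\mu(v)\ge h(1-O(\delta))$ and $\mu(u)q=O(h\xi)$. Substituting into (4) gives all of (a) except the lower bound on $n'$. That bound follows from $u\le1/2$:

$$n'\ge(1-v)p+(1-u)q\ge(1-v)p+uq=(1-c)n .$$

For (b), the bound $v_k\le S$ gives $\mu(v_k)=h+O(h\xi)$ and $c_k\le z_k+S$.

For (c), $u_\ell=0$ gives the growth of $q_\ell$ and the identity $v_\ell p_\ell=c_\ell n_\ell-q_\ell$. Substitute this identity into (4) with $\lambda=\mu(v_\ell)/v_\ell$. ∎

### D.2 Proof of Lemma 3

Since $\delta=o(\xi)$, we have $(1+2\xi)\mu(v)\ge(1+\xi)h$. By (4), $p'\le(1+2\xi)m$.

Since $\mu'(0)>0$, we have $\mu(5w/4)=(5/4+o(1))h$. Hence $\mu(u)-\mu(v)\le h/3$, and

$$q'-\tfrac\delta2p'\ge\tfrac\delta2p\,(\mu(v)-\mu(u))+h\delta(B-A/2)\ge h\delta m\big(-\tfrac16+\tfrac12-O(\xi)\big)>0 .$$

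It remains to check the condition on $\bar c$. For either group, $cn=q+vp+O(h\xi)$ and $n'-n=hm-\mu(v)p+O(h\xi)$. The map $x\mapsto x-c\mu(x)$ has slope in $[0,1]$, and $v\ge(1-\delta)w$. Therefore

$$cn'=q+(v-c\mu(v))p+chm+O(h\xi)\ge q+wp+hcd-O(h\xi).$$

On the other hand, $\bar c\,'n'=q'+Sp'\le q+wp+O(h\xi)$. Subtract and use Lemma 1(a). For a constant $C$,

$$1-\sum_i\frac{\bar c_i'}{\omega_i}\ \ge\ h\sum_{i\in\{a,b\}}\frac{c_id_i-C\xi}{\omega_in_i'} .\tag{9}$$

Each numerator is at least $-O(\xi)$, because $d_i\in[-2\xi,1]$. We show that the sum is positive.

**Case (I).** The $\ell$ term is $\Omega(1/n_\ell')$. We have $n_k'\ge(1-c_k)n_k\ge c_\ell n_k=\Omega(n_k)$. Also $n_\ell'\le n_\ell+2h=O(n_k)$, since the latest arrivals alone give $n_k=\Omega(h)$. So the $k$ term is at least $-O(\xi/n_\ell')$.

**Case (II).** The $k$ term is $\Omega(1)$. Suppose the $\ell$ term is negative. Then one of the following holds:

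- $d_\ell\le m_\ell/2$, so that $n_\ell\ge m_\ell/2$;
- $c_\ell=O(\xi)$, so that $n_\ell\ge q_\ell/c_\ell=\Omega(\delta/\xi)$.

Either way, $n_\ell'\ge(1-c_\ell)n_\ell\ge c_kn_\ell=\Omega(\delta/\xi)$. The $\ell$ term is thus at least $-O(\xi^2/\delta)=-O(\eta)$. ∎

## E Proof of Lemma 4

We show by induction that, for $t\le H$, the state is regular and $n_k>n_\ell$. At $t=1$, both groups have $q/p\in[\delta/2,2\delta]$ and $\bar c=O(\delta)$, so the claim holds.

Suppose it holds through time $t\le H$. By Lemma 2(a,b),

$$p_k(t)=(1+O(\xi))\big(1-(1-h)^t\big)\ge ht/2,\qquad q_a(t),\,q_b(t)\le2h\delta t\le4\delta p_k(t).$$

So in all rounds up to $t$ we have $c_k=O(\delta)$ and $c_\ell=\Omega(1)$. By (6), $n_\ell=O(\delta)$. Lemma 3(I) shows that the next state is regular. By Lemma 2,

$$n_\ell'\le(1-\Omega(1))n_k+4\delta n_k+h+O(h\xi),\qquad n_k'\ge(1-h)n_k+h-O(h\xi).$$

Since $h=O(n_k)$, we get $n_k'>n_\ell'$. This completes the induction.

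At time $H$ we have $p_k\ge1/2$, $z_k=O(\delta)$ and $n_\ell=O(\delta)$, so $G_k$ dominates. Finally, $q_k\ge\delta p_k/2$ and $q_\ell\ge Hh\delta m_\ell/2$. ∎

## F Proof of Lemma 5

Let $G_k$ dominate at $t_0$. Then $n_k(t_0)\le p_k(t_0)/\gamma=O(1)$. As long as the states are regular with $n_k>n_\ell$ and $u_k\ge s$, Lemma 2(a,b) gives

$$p_k(t_0+i)=m_k-(1-h)^id_k(t_0)+O(\xi),\qquad q_k(t_0+i)\le(1-\mu(s))^iq_k(t_0)+O(\eta).\tag{10}$$

Here we used $h\delta/\mu(s)=O(\eta)$. Neither the induction hypotheses below nor the definition of dominance contain implicit constants. Constants therefore do not accumulate across rounds or reversals.

### F.1 Consolidation

Let $t_1=t_0+\lceil\sqrt\eta/(h\delta)\rceil$. We claim that on $[t_0,t_1]$ the state is regular and

$$p_k\ge\gamma/2,\qquad z_k\le\omega_k-\gamma/2,\qquad n_\ell\le n_k/2 .$$

This holds at $t_0$. Suppose it holds through $t<t_1$.

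In these rounds $q_k/p_k=O(1)$, so Lemma 1(d) gives $u_k\ge s$. Thus (10) holds through $t+1$. It yields $p_k\ge p_k(t_0)-O(\xi)$ and $z_k\le z_k(t_0)+O(\eta)$, which give the first two inequalities at $t+1$.

Next, $c_k\le z_k+S$ implies $c_\ell=\Omega(1)$. Also

$$q_\ell\le\sqrt\eta+2h\delta(t_1-t_0)=O(\sqrt\eta).$$

By (6), $n_\ell=O(\sqrt\eta)$ through $t+1$, which gives the third inequality. Lemma 3(I) gives regularity, and the claim follows.

Since $h\ge\mu(s)$ and $\mu(s)(t_1-t_0)=\Omega(\eta^{-1/2})$, the geometric terms in (10) are negligible from $t_1$ on. So, for as long as (10) continues to apply,

$$p_k=m_k+O(\xi),\qquad q_k=O(\eta).\tag{11}$$

### F.2 Recovery

Let $t_2>t_1$ be the first time at which $n_\ell>(1-\eta)m_k$. We claim that at each time $t\in[t_1,t_2]$:

- the state is regular and $p_\ell\le m_\ell-\Delta/2$;
- all rounds in $[t_0,t)$ had $n_k>n_\ell$ and $u_k\ge s$.

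This holds at $t_1$. Suppose it holds at $t<t_2$. Then (11) holds, so $2\eta q_k/p_k=O(\eta^2)$, while $n_\ell\le(1-\eta)m_k$. Hence $n_k>n_\ell$, and Lemma 1(d) gives $u_k\ge s$.

Moreover $c_k=O(\eta)$, so $c_\ell=\omega_\ell-O(\eta)$, and Lemma 3(I) applies. Finally,

$$(1-c_\ell)n_\ell\le(1-\omega_\ell)m_k+O(\eta)\le m_\ell-\Delta+O(\eta).$$

By Lemma 2(c), $p_\ell'\le m_\ell-\Delta/2$. This proves the claim.

Before $t_2$, the quantity $q_\ell$ is at most 1 and grows by $\Omega(h\delta)$ per round. So $t_2$ is finite and $t_2-t_1=O(1/(h\delta))$.

In round $t_2-1$ the size $n_\ell$ increases, so Lemma 2(c) gives $q_\ell\ge c_\ell n_\ell-O(h)$. In that round $n_\ell\ge(1-\eta)m_k-2h$. Consequently,

$$q_\ell(t_2)\ge\omega_\ell m_k-O(\eta),\qquad n_\ell(t_2)\le(1-\eta)m_k+2h<n_k(t_2).\tag{12}$$

### F.3 Overtaking

Let $t_3>t_2$ be the first time at which $n_\ell>n_k$. Equal sizes are allowed before $t_3$.

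Suppose the states are regular through some $t\in[t_2,t_3)$. Lemma 1(a) gives $c_\ell\le\omega_\ell(1-c_k)$. By Lemmas 2(c) and 1(c),

$$q_\ell\le c_\ell n_\ell\le\omega_\ell(1-c_k)n_k\le\omega_\ell\,p_k+O(h\xi)\le\omega_\ell m_k+O(\xi).\tag{13}$$

Since $q_\ell$ grows by $\Omega(h\delta)$ per round, (12) and (13) imply $t-t_2=O(\eta/(h\delta))$. In this time $q_k$ gains at most $2h\delta(t-t_2)=O(\eta)$. Using (12) and (13) once more,

$$q_k=O(\eta),\qquad q_\ell=\omega_\ell m_k+O(\eta),\qquad p_k=m_k+O(\eta).$$

Now $n_\ell\le n_k=m_k+O(\eta)$. It follows that

$$c_\ell\ge q_\ell/n_\ell\ge\omega_\ell-O(\eta),\qquad c_k=O(\eta),\qquad d_\ell\ge\Delta-O(\eta).$$

Lemma 3(I) makes the next state regular. By induction, $t_3-t_2=O(\eta/(h\delta))$ and the states are regular through $t_3$.

Applying Lemma 2(a) in round $t_3-1$ gives

$$m_k-O(\eta)\le n_k(t_3)<n_\ell(t_3)\le m_k+O(\eta).$$

So at time $t_3$,

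$$p_k=m_k+O(\eta),\quad q_k=O(\eta),\quad p_\ell=(1-\omega_\ell)m_k+O(\eta),\quad q_\ell=\omega_\ell m_k+O(\eta).\tag{14}$$

Regularity also gives $q_k(t_3)=\Omega(\delta)$.

### F.4 Collapse

Put $D=m_\ell-(1-\omega_\ell)m_k$, so that $\Delta\le D\le m_\ell$. We claim that on $[t_3,t_3+2H]$ the state is regular and $n_\ell>n_k$. In this stage, Lemmas 2 and 3 are used with the groups exchanged.

Suppose the claim holds through $t_3+i$, where $i<2H$. For $j\le i+1$, Lemma 2(a,b) and (14) give

$$d_\ell(t_3+j)=(1-h)^jD+O(\eta)\ge\Delta/9,\qquad q_\ell(t_3+j)=\omega_\ell m_k+O(\eta).\tag{15}$$

Here we used $(1-h)^{2H}\ge1/8$. Thus $n_\ell$ gains $hd_\ell+O(h\xi)\ge h\Delta/10$ in each round.

For the other group, Lemma 2(a) gives

$$n_k(t_3+j)\le n_k(t_3)+\big(1-(1-h)^j\big)d_k(t_3)+O(jh\xi)\le n_k(t_3)+O(jh\eta).$$

So $G_\ell$ is still strictly larger at time $t_3+i+1$.

At time $t_3+i$ we have $n_\ell=O(1)$, $c_\ell\ge(1-u_\ell)z_\ell=\Omega(1)$ and $q_k\ge q_k(t_3)=\Omega(\delta)$. With (15), Lemma 3(II) gives regularity of the next state. This proves the claim.

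For $H\le j\le2H$ we have $(1-h)^j\le1/2$. Then (15) yields

$$p_\ell\ge\Delta/2-O(\eta)\ge\gamma,\qquad n_\ell\ge m_k+\Delta/2-O(\eta),$$

and hence

$$z_\ell\le\frac{\omega_\ell m_k}{m_k+\Delta/2}+O(\eta)\le\omega_\ell-\frac{\omega_\ell\Delta}3+O(\eta)\le\omega_\ell-\gamma .$$

So $c_k=\Omega(1)$ in the last $H$ rounds, while $q_k=O(\eta)$ throughout. By (6),

$$n_k(t_3+2H)=O(\eta)\le\sqrt\eta .$$

Thus $G_\ell$ dominates at time $t_3+2H$. The total duration is $O(1/(h\delta))$, and the estimates of each stage show that $\max(n_a,n_b)=\Theta(1)$. ∎

## G Proofs of Lemma 6 and Theorem 1

### G.1 Proof of Lemma 6

Since $m_a\ne m_b$, the group with $m_k=1$ is strictly larger at $t=1$. By Lemmas 4 and 5, all states from time $H$ on are regular, with $\max(n_a,n_b)=\Theta(1)$. Regularity implies $z\ge\delta/3$.

Both groups keep $q=\Omega(\delta)$ from time $H$ on. Indeed, $q$ increases in a weakly smaller group, and a strictly larger group has $q'\ge q/2\ge\delta n/6=\Omega(\delta)$. In particular, $h/n=O(\eta)$ for both groups.

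Let $L$ be a group's current loss. From $n'\le(1-\lambda_0L)n+2h$ and $q'\ge(1-O(h))q$ we obtain

$$z'\ge z\big(1+\lambda_0L-O(h/n)\big).\tag{16}$$

Define $E=1-\sum_iz_i/\omega_i$. Since $c-z=L-2uz$, Lemma 1(a,c) gives

$$E=\sum_iL_i/\omega_i+O(h).$$

By (16), we always have $E'\le E+O(\eta)$.

Suppose $E\ge C\eta$ for a large constant $C$. Then some group $\ell$ has $L_\ell\ge\omega_bC\eta/3$. This group is not strictly larger, since a strictly larger group has loss $O(h)$. So the other group has $n_k=\Omega(1)$. By (16) and $\delta\eta=w$,

$$z_\ell'-z_\ell\ge\frac w3\Big(\frac{\lambda_0\omega_bC}3-O(1)\Big),\qquad z_k'-z_k\ge-O(h).$$

For sufficiently large $C$, this gives $E'\le E-h$.

Since $E\le1$, it follows that $E=O(\eta)$ for all $t\ge2H$. Both losses are then $O(\eta)$. Hence $n'=(1+O(\eta))n$, and $q'=q+O(h\xi)$ gives $z'=z+O(\eta)$. ∎

### G.2 Proof of Theorem 1

**Part 1.** Initially $q=\delta p$ in both groups. In such a state, (7) and $\Lambda(w)=\delta$ show that the unique unconstrained minimizer is $\theta_a=\theta_b=0$. All four error rates equal $w$. This decision satisfies `Simple`, `EqOpt` and `EqLos`, so it is the unique solution under each of them as well. It preserves the relation $q=\delta p$. By induction, $N_k(t)=\beta_k\sum_{i<t}\nu(w)^i$.

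**Parts 2–4.** All the lemmas were proved for the perturbed dynamics (4) and for every one-shot solution. By Lemmas 4 and 5, the population is bounded, and the groups dominate alternately forever, at intervals of $O(1/(h\delta))$ rounds. A dominated group has share $O(\sqrt\eta)$. Lemma 6 gives part 3, since $\|f_{k,t+1}-f_{k,t}\|_1\le2|z_k'-z_k|$. It remains to take $\eta$ small enough in terms of $\epsilon$, and $T$ a sufficiently large multiple of $1/(h\delta)$. ∎

**Remark 1.** The condition $\beta_a\ne\kappa\beta_b$ was used only to obtain a strict lead at $t=1$. If equality holds, Lemma 4 applies after an arbitrarily small imbalance in the first arrivals.

**Remark 2.** The cycle does not depend on $\nu(0)$ being exactly 1. Replacing $\nu$ by $(1-\chi)\nu$ amounts to reducing each arrival by at most $\chi N_k^j(t)$. The population bound is uniform over the perturbations of part 4. By induction on $t$, this reduction is such a perturbation for all sufficiently small $\chi>0$.

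## H Proof of Theorem 2

Index the four subgroups by $i$, and let $\beta=\sum_i\beta_i$. Extend $\mu$ beyond 1 with slope 1, and put

$$\psi_i(y)=\mu^{-1}(\beta_i/y)\le\frac{\beta_i}{\lambda_0y},\qquad \Phi(N,\theta)=\sum_i\Big(N_iL_i(\theta)-\int_{\beta_i}^{N_i}\psi_i(y)\,dy\Big).$$

Fix a round and its decision, and let $D_i=N_i'-N_i=\beta_i-\mu(L_i)N_i$. For $y=N_i+\rho D_i$ with $\rho\in[0,1]$,

$$\mu(L_i)-\frac{\beta_i}y=-\frac{D_i\,(1-\rho\mu(L_i))}y .$$

Since $\mu$ is increasing and 1-Lipschitz, $L_i-\psi_i(y)$ has the same sign as this quantity and at least the same magnitude. Also $y\le N_i+\beta_i\le2N_i$. Therefore

$$\int_{N_i}^{N_i'}(L_i-\psi_i(y))\,dy\le-\frac{D_i^2}{2N_i}\int_0^1(1-\rho)\,d\rho=-\frac{D_i^2}{4N_i}.$$

Retraining cannot increase $\Phi$, because the previous decision is still feasible.

Initially $\Phi\le\beta$. Since $N_i(t)\le t\beta_i$, at time $M+1$ we have $\Phi\ge-\beta\lambda_0^{-1}\log(M+1)$. Summing over rounds,

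$$\sum_{t=1}^M\sum_i\frac{D_i(t)^2}{N_i(t)}\le4\beta\big(1+\lambda_0^{-1}\log(M+1)\big).$$

In each round, Cauchy–Schwarz and $\sum_iN_i\ge\beta$ give

$$|\overline\alpha_a'-\overline\alpha_a|^2\le\Big(\frac{\sum_i|D_i|}{\sum_iN_i}\Big)^2\le\frac1\beta\sum_i\frac{D_i^2}{N_i}.$$

A second application of Cauchy–Schwarz, over $t=1,\dots,M$, proves the theorem. ∎
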